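# Optimal In-Context Reinforcement Learning under History Aliasing

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision pretraining teaches a model to explore by supervised learning. A simulator which knows the task labels a query state with an optimal action, and the model predicts that label from past episodes. The method is known to reproduce posterior sampling when the model is also conditioned on its own earlier decisions within the episode. However, the version used in practice has no such memory, and Lee et al. (2023) left this gap open.

We show that the answer depends on how query states are drawn. If they are independent of the task, the worst-case Bayesian regret over $K$ episodes of horizon $H\ge2$ grows as $K^{1-1/H}$, up to logarithms. If they are drawn from the expert's own trajectories, the regret is $\tilde O(\sqrt{H^3SAK}+H^3S^2A)$ for every prior over tasks with $S$ states and $A$ actions. The leading term matches the lower bound for arbitrary learners. The guarantee tolerates prediction error, and we give a companion bound for large state spaces.

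## 1 Introduction

In-context reinforcement learning (RL) trains a model offline on many simulated tasks, so that it can learn a new task online from its own experience. Such training is asymmetric, because the simulator knows the task and the deployed agent does not. The *decision-pretrained transformer* (DPT) [10] uses this privilege to produce labels: given past interactions and a *query state*, the model predicts the action of an expert who knows the task.

In bandits, the ideal predictor is Thompson sampling. In Markov decision processes (MDPs), posterior sampling follows one sampled expert for a whole episode, whereas the predictor effectively samples a new expert at every step. Lee et al. [10] therefore analyze a modified model, trained with additional expert labels so that it can condition on its earlier decisions. They regard the original model as a practical approximation, and list the gap between the two as an open direction. Can the original model explore efficiently, or is this memory necessary?

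We approach the question through the work of Baisero and Amato [2] on asymmetric critics. They treat a simulator's latent variable as a sample from the agent's belief. They also show that a value should be conditioned both on the history, which drives the agent, and on the state, which drives the environment. A state-only description suffers from *history aliasing*, and even its action probabilities must be obtained by averaging over histories *given the state and the time*.

In posterior sampling, the sampled task plays the role of the history, and DPT averages it out without conditioning on the state. This suggests both a repair and a method of analysis. In this work, (a) we determine the exact regret exponent of task-independent queries, and show that the lower bound survives for any query rule with a fixed uniform component; (b) we prove that queries taken from expert trajectories give the minimax regret rate for every prior, with no memory within the episode; (c) we show that prediction error enters this bound linearly; and (d) we give a bound for linear dynamics which does not depend on the numbers of states and actions.

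## 2 Related Work

Posterior sampling for RL has Bayesian regret guarantees [12, 13], and Goo and Hong [7] recently established its minimax optimality. These results concern an agent which keeps its sample for the whole episode. Russo et al. [16] explain why with a chain on which resampling at every step takes exponential time. Our lower bound adapts that example. The exact exponent and the extension to task-dependent queries are, to our knowledge, new.

Among analyses of supervised pretraining, Lee et al. [10] obtain MDP guarantees only for their history-conditioned model. Lin et al. [11] obtain them for a model trained to copy an optimistic algorithm, and pay for a distribution ratio. Chen et al. [3] test empirically whether such models behave as posterior samplers.

The ideal policy in Section 5 is not new. Tarbouriech et al. [18] introduced it through the posterior probability of state-action optimality. They prove a regret bound for a variational approximation, under independent Dirichlet priors on the transitions. We know of no earlier regret bound for the exact policy with unknown transitions and a general prior.

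Our proofs use several standard tools: occupancy matching by Markov policies [4], pessimistic value iteration [9], variance-based regret analysis [1, 19], subadditivity of the Hellinger distance [6, 8], and the information ratio [15].

## 3 Background

This section defines the learning problem, the pretraining procedure, and the confidence sets used in the analysis.

**Notation.** We write $\langle d,f\rangle=\sum_x d(x)f(x)$, and $u\lesssim v$ if $u\le Cv$ for an absolute constant $C$. The squared Hellinger distance is $\mathrm{he}^2(p,p')=\frac12\|\sqrt p-\sqrt{p'}\|_2^2$. It is convex, does not increase under marginalization, and satisfies $\mathrm{TV}^2\le2\,\mathrm{he}^2\le\mathrm{KL}$.

Let $f$ take values in $[0,H]$, with mean $pf$ and standard deviation $\sigma_pf$ under $p$. If $\mathrm{he}^2(p,p')\le w$, then
$$|\sigma_pf-\sigma_{p'}f|\le H\sqrt{2w},\qquad |pf-p'f|\le2\sqrt{2w}\,\sigma_pf+2Hw. \tag{1}$$
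The first inequality follows from $\sigma_{p'}f\le\|(f-pf)\sqrt{p'}\|_2$ and the triangle inequality. For the second, integrate $f-pf$ against $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$.

### 3.1 Tasks and Regret

All tasks share $S$ states, $A$ actions, a horizon $H$, and an initial state $s_1$. A *cell* is a triple $x=(t,s,a)$ with $t\le H$. A task $\theta$ assigns to each cell a joint law $M_\theta(x)$ of a reward in $[0,1]$ and a next state. The mean reward is $r_\theta(x)$, and the next-state law is $P_\theta(x)$.

A Markov policy $\pi(a\mid t,s)$ visits cell $x$ with probability $d^\pi_\theta(x)$, and has return $J_\theta(\pi)=\langle d^\pi_\theta,r_\theta\rangle$. An occupancy written without an action is summed over actions. The optimal value functions are $V_\theta$ and $Q_\theta$. The *expert* $\pi^*_\theta$ is a policy which is optimal from every $(t,s)$, chosen measurably in $\theta$, with occupancy $d^*_\theta$ and return $J^*_\theta$. The suboptimality of $\pi$ is
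$$\Delta_\theta(\pi)=J^*_\theta-J_\theta(\pi)=\langle d^\pi_\theta,V_\theta-Q_\theta\rangle.$$

Functions $f(t,s)$ are taken to vanish at $t=H+1$. At a cell $x=(t,s,a)$ we write $f(x)=f(t,s)$, while $P_\theta f(x)$ and $\sigma_\theta f(x)$ are the mean and standard deviation of $f(t+1,s')$ for $s'\sim P_\theta(x)$. Telescoping gives
$$\langle d^\pi_\theta,f-P_\theta f\rangle=f(1,s_1). \tag{2}$$

The task is drawn from an arbitrary prior. Before episode $k$, the learner holds the *context* $D_k$ of its previous episodes, and selects a Markov policy $\pi_k$. Its *belief* $b_k$ is the posterior of $\theta$ given $D_k$, and its Bayesian regret is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\Delta_\theta(\pi_k).$$

### 3.2 Decision Pretraining

A training example is generated as follows.

1. Draw $\theta$ from the prior, and collect a context $D$ with an agent which does not see $\theta$.
2. Draw $t$ uniformly, and draw $s$ from a *query rule* $\rho_\theta(s\mid t,D)$.
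3. Label the input $(D,t,s)$ with $a\sim\pi^*_\theta(\cdot\mid t,s)$.

The belief $b$ given $D$ does not depend on which agent collected $D$. The minimizer of the expected log-loss is therefore
$$\pi(a\mid t,s)=\frac{\mathbb E_{\theta\sim b}[\rho_\theta(s\mid t,D)\,\pi^*_\theta(a\mid t,s)]}{\mathbb E_{\theta\sim b}[\rho_\theta(s\mid t,D)]}. \tag{3}$$
Online, the agent samples from (3) with $D=D_k$, using fresh randomness at every step. No expert is available online.

We distinguish three kinds of query rule.

- A *blind* rule does not depend on $\theta$, as in [10]. Then (3) equals $\mathbb E_{\theta\sim b}\,\pi^*_\theta(a\mid t,s)$, which we use at all states.
- An *$\alpha$-broad* rule always gives every state probability at least $\alpha$.
- The *demonstration* rule is $\rho_\theta(s\mid t,D)=d^*_\theta(t,s)$. It takes the query from a fresh expert rollout, which is not added to the context.

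### 3.3 Plausible Tasks

Fix a context. Let $n(x)$, $\hat r(x)$ and $\hat P(x)$ be the visit count, empirical reward and empirical next-state law, with arbitrary valid estimates at unvisited cells. Let $\hat\sigma$ denote standard deviation under $\hat P$. Define
$$L=2\log(4HS^2AK^2),\qquad w(x)=\min\{1,SL/n(x)\},\qquad \varsigma_\theta=1+\sigma_\theta V_\theta\le2H.$$
A task is *plausible* if, at every cell,
$$\mathrm{he}^2(P_\theta,\hat P)\le w,\qquad |Q_\theta-\hat r-\hat PV_\theta|\le\varsigma_\theta\sqrt{w/S}+Hw. \tag{4}$$
These objects appear only in the analysis. The following standard lemma is proved in the appendix.

**Lemma 3.1.** *For any learner, the mass $\delta_k$ which $b_k$ gives to implausible tasks satisfies $\mathbb E\delta_k\le1/K$. Moreover,*
$$\mathbb E\sum_{k=1}^K\langle d^{\pi_k}_\theta,w_k\rangle\le2HS^2AL^2 .$$

## 4 Theory of Decision Pretraining

In this section, we show that querying the expert away from its own trajectories changes the regret exponent. Informally, an agent halfway through an experiment has forgotten why it began. It then consults experts who would never have begun, and they advise it to quit.

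### 4.1 Blind and Broad Queries

**Theorem 4.1.** *For every $H,K\ge1$ and $\alpha\in(0,1]$, there is a prior on two tasks with $S=A=2$ on which every $\alpha$-broad rule gives*
$$\mathrm{Reg}(K)\ge\frac{\alpha}{16}K^{1-1/H}.$$
*The same holds for every blind rule, with $\alpha=1$.*

*Proof.* We define the *corridor* problem. The agent starts in state IN. There, action GO stays in IN, while action STOP at step $t$ pays $(2H-t)/(4H)$ and leads to the absorbing state OUT. In task $\theta_1$, playing GO in IN at step $H$ pays $1$. In task $\theta_0$ it pays $0$. There are no other rewards. In state IN, the expert of $\theta_1$ always goes, and the expert of $\theta_0$ always stops.

Give $\theta_1$ prior probability $p=\frac\alpha2(2K)^{-1/H}\le\frac12$. The belief does not change until the agent *traverses* the corridor by playing GO $H$ times. Until then, (3) plays GO in IN with probability at most $p/((1-p)\alpha)\le2p/\alpha$ under a broad rule, and with probability $p$ under a blind rule.

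The probability of a traversal within $K$ episodes is thus at most $K(2p/\alpha)^H=\frac12$. In task $\theta_1$, every episode without a traversal loses at least $\frac12$. Hence $\mathrm{Reg}(K)\ge pK/4\ge\alpha K^{1-1/H}/16$. ∎

For fixed $\alpha$, this regret is linear in $K$ once $H\ge\log K$. The theorem also covers queries taken from the learner's own rollouts, as in DAgger [14]. The two tasks have the same transitions, so those queries are blind.

### 4.2 The Exact Exponent of Blind Queries

**Theorem 4.2.** *For $H\ge2$, every prior and every blind rule,*
$$\mathrm{Reg}(K)\lesssim H^3SA^H(SL^2)^{1/H}\,K^{1-1/H}.$$

*Proof.* Fix a context, with belief $b$, implausible mass $\delta$, and policy $\pi=\mathbb E_b\pi^*_\theta$. Let $\theta,\theta'$ be independent samples from $b$. Let $\pi^{t,\theta'}$ follow $\pi$ before step $t$, and $\pi^*_{\theta'}$ from step $t$ on.

In task $\theta$, following $\pi^*_{\theta'}$ from $(t,s)$ earns at most $\sum_a\pi^*_{\theta'}(a\mid t,s)Q_\theta(t,s,a)$. So step $t$ contributes at most $J_\theta(\pi^{t,\theta})-\mathbb E_{\theta'}J_\theta(\pi^{t,\theta'})$ to $\langle d^\pi_\theta,V_\theta-Q_\theta\rangle$. Since $\theta$ and $\theta'$ have the same law,
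$$\mathbb E_b\Delta_\theta(\pi)\le\sum_{t=1}^H\mathbb E\big[J_{\theta'}(\pi^{t,\theta'})-J_\theta(\pi^{t,\theta'})\big].$$

If both tasks are plausible, (1) and (4) give $|r_{\theta'}-r_\theta|+|(P_{\theta'}-P_\theta)f|\lesssim H\sqrt w$ for every $f$ with values in $[0,H]$. Apply (2) to the value function of $\pi^{t,\theta'}$ in task $\theta'$. The bracket above is then $\lesssim H\langle d_\theta^{\pi^{t,\theta'}},\sqrt w\rangle$. If either task is implausible, the bracket is at most $H$.

Under $\pi^{t,\theta'}$, a state-action sequence $\tau$ has probability $T_\theta(\tau)\prod_{u\le H}Y_u$. Here $T_\theta$ is the product of its transition probabilities, and $Y_u\in[0,1]$ has mean $\pi(a_u\mid u,s_u)$ over $\theta'$. Hölder's inequality gives
$$\mathbb E_{\theta'}\prod_uY_u\le\prod_u\pi(a_u\mid u,s_u)^{1/H}.$$
Sum over the sequences through $x$, and apply Hölder's inequality again with $\sum_\tau T_\theta(\tau)=A^H$:
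$$\mathbb E_{\theta'}\,d_\theta^{\pi^{t,\theta'}}(x)\le A^{H-1}d^\pi_\theta(x)^{1/H}.$$
Because $\sqrt w\le w^{1/H}$, we obtain
$$\mathbb E_b\Delta_\theta(\pi)\lesssim H^2A^{H-1}\,\mathbb E_b\sum_x\big(d^\pi_\theta(x)w(x)\big)^{1/H}+H^2\delta.$$
By concavity and Lemma 3.1, the expected sum over all episodes and cells is at most $(KHSA)^{1-1/H}(2HS^2AL^2)^{1/H}$. The claim follows. ∎

## 5 Unbiased Decision Pretraining

We now turn to the demonstration rule. For a distribution $\mu$ over tasks, define
$$q_\mu(x)=\mathbb E_\mu d^*_\theta(x),\qquad \pi_\mu(a\mid t,s)=\frac{q_\mu(t,s,a)}{q_\mu(t,s)},\qquad M_\mu(x)=\frac{\mathbb E_\mu[d^*_\theta(x)M_\theta(x)]}{q_\mu(x)}.$$
Where a denominator vanishes, let $\pi_\mu$ be uniform and $M_\mu=\mathbb E_\mu M_\theta$. Under the demonstration rule, (3) is $\pi_b$. We call $M_\mu$ the *pooled task*. Both it and $\pi_\mu$ average over tasks conditionally on where the expert is.

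**Theorem 5.1.** *In the pooled task, $\pi_\mu$ has occupancy $q_\mu$ and return $\mathbb E_\mu J^*_\theta$.*

*Proof.* Suppose that the state law at step $t$ is $q_\mu(t,\cdot)$, as it is for $t=1$. Then the cell law at step $t$ is $q_\mu$, and the next state $s'$ has probability
$$\sum_{s,a}\mathbb E_\mu\big[d^*_\theta(t,s,a)P_\theta(s'\mid t,s,a)\big]=q_\mu(t+1,s').$$
This proves the first claim by induction. The return is then $\mathbb E_\mu\langle d^*_\theta,r_\theta\rangle=\mathbb E_\mu J^*_\theta$. ∎

In this sense, the rule removes the agent's memory without bias. The agent acts in the true task, however, and not in the pooled one. Our main result bounds the consequences. It applies to any learner, through the prediction error
$$\varepsilon_k=\sum_{t,s}q_{b_k}(t,s)\,\mathrm{he}^2\big(\pi_{b_k}(\cdot\mid t,s),\pi_k(\cdot\mid t,s)\big).$$
This error is at most half the excess log-loss on one expert trajectory, given $D_k$.

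**Theorem 5.2 (Optimal Exploration without Memory).** *For every prior and every learner,*
$$\mathrm{Reg}(K)\lesssim L\sqrt{H^3SAK}+L^2H^3S^2A+H^2\sum_{k=1}^K\mathbb E\varepsilon_k .$$
*The last term vanishes for the ideal predictor $\pi_k=\pi_{b_k}$.*

Domingues et al. [5] give a finite family of tasks on which every algorithm has worst-case regret $\Omega(\sqrt{H^3SAK})$. This holds whenever $A\ge2$, $S=3+(A^j-1)/(A-1)\ge6$ for an integer $j$, $H\ge3j$, and $K\ge HSA$. By the minimax theorem, some prior on that family forces the same Bayesian regret. Theorem 5.2 is therefore optimal up to logarithms for $K\ge H^3S^3A$, even against agents with memory.

### 5.1 A Common Critic

One might try to analyze $\pi_\mu$ through the state value $\mathbb E_\mu[d^*_\theta(t,s)V_\theta(t,s)]/q_\mu(t,s)$. This fails because of the aliasing described in [2].

For example, take two equally likely tasks with one action. They pass through different states at step 2 and meet at step 3, where only the first task pays a reward of $1$. The first task's step-2 state has value $1$, although it pays nothing and its only successor has value $\frac12$. The Bellman equation does not hold.

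We therefore keep the joint task-state values $V_\theta(t,s)$, and compare each with one critic built from the context. This yields inequalities which are linear in the occupancy, so the task can be averaged out afterwards. Define, backward in time,
$$\beta=(1+\hat\sigma U)\sqrt{w/S}+3Hw,\qquad \underline Q=\hat r+\hat PU-\beta,\qquad U(t,s)=\max\{0,\max_a\underline Q(t,s,a)\}.$$
Let $g=U-\underline Q\ge0$ and $U_1=U(1,s_1)$.

**Lemma 5.3.** *If $\theta$ is plausible, then $0\le U\le V_\theta$ and $g\le6H$. For every Markov policy $\pi$, the occupancy $d=d^\pi_\theta$ satisfies $\langle d,\varsigma_\theta^2\rangle\le6H^2$ and*
$$\big|J_\theta(\pi)-U_1+\langle d,g\rangle\big|\le3\big\langle d,\varsigma_\theta\sqrt{w/S}\big\rangle+48H\langle d,w\rangle+\tfrac12\Delta_\theta(\pi). \tag{5}$$

*Proof.* Let $G=V_\theta-U$.

*Pessimism.* Suppose that $0\le G\le H$ at step $t+1$. At the cells of step $t$, (1) gives
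$$\sigma_\theta V_\theta\le\hat\sigma U+\hat\sigma G+H\sqrt{2w}.$$
Also $\sqrt w\,\hat\sigma G\le\sqrt{wH\hat PG}\le\hat PG+Hw/4$. Substituting these into (4),
$$Q_\theta\ge\hat r+\hat PU-(1+\hat\sigma U)\sqrt{w/S}-(1+\sqrt2+\tfrac14)Hw\ge\underline Q.$$
Thus $U\le V_\theta$ by induction. Since $\underline Q\ge-\beta\ge-5H$, we also have $g\le6H$.

*Residuals.* Let $\xi=r_\theta+P_\theta U-\underline Q$. By (2), the left side of (5) equals $|\langle d,\xi\rangle|$, so it suffices to bound $\Xi=\langle d,|\xi|\rangle$. We have
$$\xi=\beta+(Q_\theta-\hat r-\hat PV_\theta)-(P_\theta-\hat P)G.$$
For the first term, use $\hat\sigma U\le\sigma_\theta V_\theta+\sigma_\theta G+H\sqrt{2w}$. Bound the second by (4) and the third by (1). This gives
$$|\xi|\le2\varsigma_\theta\sqrt{w/S}+4\sqrt w\,\sigma_\theta G+8Hw. \tag{6}$$

*Variances.* For $f$ with values in $[0,H]$, applying (2) to $f^2$ gives
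$$\langle d,(\sigma_\theta f)^2\rangle\le\langle d,f^2-(P_\theta f)^2\rangle\le2H\langle d,(f-P_\theta f)_+\rangle.$$
For $f=V_\theta$ we have $f\ge P_\theta f$, so the right side is at most $2H^2$ by (2). Hence $\langle d,\varsigma_\theta^2\rangle\le2H+4H^2\le6H^2$.

For $f=G$ we have $G-P_\theta G=(V_\theta-Q_\theta)+\xi-g$, so the right side is at most $2H(\Delta_\theta(\pi)+\Xi)$. By Cauchy–Schwarz,
$$4\langle d,\sqrt w\,\sigma_\theta G\rangle\le\sqrt{32H\langle d,w\rangle(\Delta_\theta(\pi)+\Xi)}\le\tfrac13(\Delta_\theta(\pi)+\Xi)+24H\langle d,w\rangle.$$
Integrating (6) against $d$ and solving for $\Xi$ proves (5). ∎

### 5.2 From the Experts to the Learner

The next lemma compares the learner's occupancy with that of the experts. Its error depends on the uncertainty at cells which the *learner* visits, and Lemma 3.1 controls exactly that quantity.

**Lemma 5.4.** *Let $\mu$ be supported on plausible tasks, let $\theta$ be plausible, and let $\pi$ be a Markov policy. Write $q=q_\mu$, $d=d^\pi_\theta$, and*
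$$\eta=\sum_{t,s}q(t,s)\,\mathrm{he}^2\big(\pi_\mu(\cdot\mid t,s),\pi(\cdot\mid t,s)\big).$$
*There is a function $z\ge0$ on cells such that*
$$q\le2d+z,\qquad d\le2q+z,\qquad \sum_xz(x)\lesssim H(\langle d,w\rangle+\eta).$$

*Proof.* By (4), the next-state laws of two plausible tasks are within squared Hellinger distance $4w$. By convexity, so are those of $\theta$ and the pooled task.

Consider three laws of the state-action sequence: $\mathbb P_1$ for $\pi$ in task $\theta$, $\mathbb P_2$ for $\pi$ in the pooled task, and $\mathbb P_3$ for $\pi_\mu$ in the pooled task. Apply Lemma A.1, taking expectations under $\mathbb P_1$ and $\mathbb P_3$ respectively:
$$\mathrm{he}^2(\mathbb P_1,\mathbb P_2)\le56\langle d,w\rangle,\qquad \mathrm{he}^2(\mathbb P_3,\mathbb P_2)\le14\eta.$$

Let $z=2(\sqrt q-\sqrt d)^2$, which satisfies both pointwise inequalities. By Theorem 5.1, the step marginals of $\mathbb P_1$ and $\mathbb P_3$ are $d$ and $q$. Therefore $\sum_xz(x)\le4H\,\mathrm{he}^2(\mathbb P_1,\mathbb P_3)$, and the triangle inequality finishes the proof. ∎

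*Proof of Theorem 5.2.* Fix an episode and its context, and drop the index $k$. We first prove
$$\mathbb E_b\Delta_\theta(\pi)\lesssim H\sqrt{\mathbb E_bW_\theta/S}+H^2\mathbb E_bW_\theta+H^2\varepsilon+H^3\delta, \tag{7}$$
where $W_\theta=\langle d^\pi_\theta,w\rangle$. This is immediate if $\delta>\frac12$, so assume $\delta\le\frac12$.

*Conditioning.* Let $\mu$ be $b$ conditioned on plausibility, and let $q=q_\mu$. Then $q\le q_b/(1-\delta)\le2q_b$. At each step, the KL divergence of $q$ from $q_b$ is thus at most $-\log(1-\delta)\le2\delta$. By the chain rule, the same bound holds for the $q$-average KL divergence of $\pi_\mu$ from $\pi_b$. The Hellinger triangle inequality now gives
$$\eta\le2H\delta+4\varepsilon. \tag{8}$$
Fix a plausible $\theta$, take $d$ and $z$ as in Lemma 5.4, and set
$$B_\theta=H\sqrt{W_\theta/S}+H^2(W_\theta+\eta).$$
Note that $H\sum_xz(x)\lesssim B_\theta$.

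*The experts.* Apply (5) to each expert in its own task, where its suboptimality is zero, and average over $\theta'\sim\mu$:
$$(\mathbb E_\mu J^*_{\theta'}-U_1)+\langle q,g\rangle\le3\big\langle q,\bar\varsigma\sqrt{w/S}\big\rangle+48H\langle q,w\rangle.$$
Here $\bar\varsigma=\mathbb E_\mu[d^*_{\theta'}\varsigma_{\theta'}]/q\le2H$, taken to be zero where $q=0$. Jensen's inequality gives $\langle q,\bar\varsigma^2\rangle\le6H^2$.

Since $q\le\min\{q,2d\}+z\le\sqrt{2qd}+z$, Cauchy–Schwarz gives
$$\big\langle q,\bar\varsigma\sqrt{w/S}\big\rangle\le H\sqrt{12W_\theta/S}+2H\sum_xz(x).$$
Also $\langle q,w\rangle\le2W_\theta+\sum_xz(x)$. Therefore
$$(\mathbb E_\mu J^*_{\theta'}-U_1)+\langle q,g\rangle\lesssim B_\theta. \tag{9}$$
Both terms on the left are nonnegative, the first by pessimism. So each is $\lesssim B_\theta$.

*The learner.* By Lemma 5.4 and (9),
$$\langle d,g\rangle\le2\langle q,g\rangle+6H\sum_xz(x)\lesssim B_\theta.$$
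Apply (5) to $\pi$ in task $\theta$, using $\langle d,\varsigma_\theta\sqrt{w/S}\rangle\le H\sqrt{6W_\theta/S}$. This gives $U_1-J_\theta(\pi)\le CB_\theta+\frac12\Delta_\theta(\pi)$. Adding the first term of (9),
$$\mathbb E_\mu J^*_{\theta'}-J_\theta(\pi)\le C'B_\theta+\tfrac12\Delta_\theta(\pi),$$
where $C$ and $C'$ are absolute constants.

Now average over $\theta\sim\mu$. The true task and the expert's task have the same law, so the left side becomes $\mathbb E_\mu\Delta_\theta(\pi)$. Hence $\mathbb E_\mu\Delta_\theta(\pi)\lesssim\mathbb E_\mu B_\theta$. Inequality (7) follows from (8), Jensen's inequality, and the bounds
$$\mathbb E_\mu W_\theta\le2\,\mathbb E_bW_\theta,\qquad \mathbb E_b\Delta_\theta(\pi)\le\mathbb E_\mu\Delta_\theta(\pi)+H\delta.$$

*Summation.* Take expectations in (7) and sum over episodes. By Lemma 3.1 and Cauchy–Schwarz, the four terms total at most $L\sqrt{2H^3SAK}$, $2L^2H^3S^2A$, $H^2\sum_k\mathbb E\varepsilon_k$ and $H^3$, respectively. ∎

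Prediction error is measured on expert states, which are the states used in training. If training also uses the learner's own contexts, no distribution ratio arises.

**Corollary 5.5.** *Let $\mathcal F$ be a finite class of predictors containing the ideal predictor $f^*$. For $k=1,\dots,K$, fit $f_k\in\mathcal F$ by maximum likelihood on $N$ fresh demonstration examples, whose contexts are collected by $f_1,\dots,f_{k-1}$. In expectation over pretraining, the learner which uses $f_k$ in episode $k$ has*
$$\mathrm{Reg}(K)\lesssim L\sqrt{H^3SAK}+L^2H^3S^2A+\frac{H^3K\log|\mathcal F|}{N}.$$

*Proof.* We use the usual likelihood argument [20], conditionally on the earlier predictors. Let $e(f)$ be the mean of $\mathrm{he}^2(f^*,f)$ over one input, so that $\mathbb E\sqrt{f/f^*}=1-e(f)$ on a labeled example. Then
$$\mathbb E\sum_{f\in\mathcal F}\exp(Ne(f))\prod_{i\le N}\sqrt{f/f^*}\le|\mathcal F|,$$
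where the product runs over the examples. That product is at least $1$ for $f_k$. Jensen's inequality gives $\mathbb E\,e(f_k)\le\log|\mathcal F|/N$. Finally, $\mathbb E\varepsilon_k=H\,\mathbb E\,e(f_k)$, and Theorem 5.2 applies. ∎

### 5.3 Large State Spaces

Suppose that $M_\theta(t,s,a)=\sum_{j\le m}\phi_j(t,s,a)\,\nu_{\theta,t,j}$, where the $\nu_{\theta,t,j}$ are finite signed measures and the features $\phi$ are shared by all tasks.

**Theorem 5.6.** *Under this assumption, for every prior, the ideal predictor satisfies*
$$\mathrm{Reg}(K)\le4H^2\sqrt{mK\,I(\theta;D_{K+1})}.$$
*For a discrete prior, the mutual information is at most the entropy of the prior.*

The proof is in the appendix. This bound has no explicit dependence on $S$ or $A$. We do not claim that its dependence on $H$ or $m$ is optimal.

### 5.4 Interpretations of the Query State

**State as an Input.** One may view the query as a place where the predictor must be accurate. This view favors wide coverage, and in imitation learning it favors the learner's own states [14, 17]. Theorem 4.1 shows its limits for exploration: the predictor there is exact everywhere, and the agent still fails.

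**State as Memory.** Under the demonstration rule, the query is also evidence about the task. Each expert is weighted by its probability of having arrived at the current state. The agent's position thus recalls which hypothesis it was testing. This does not reproduce the trajectories of posterior sampling, since the agent may switch experts wherever their paths cross. Theorem 5.2 shows that such switches do not affect the minimax rate.

## 6 Evaluation

We compare the query rules by exact calculation on the corridor of Theorem 4.1, with $\Pr(\theta_1)=p$. No models are trained.

Consider a rule which uses a uniform state with probability $\gamma$, and a demonstration state otherwise. Before the first traversal, (3) plays GO with probability $p$ at the first step. At later steps in IN, it plays GO with probability
$$u=\frac{p(2-\gamma)}{p(2-\gamma)+(1-p)\gamma}.$$
The expected number of episodes needed to identify the task is $1/(pu^{H-1})$. The table gives rounded values for $H=10$.

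| Method | $p=0.5$ | $p=0.1$ | $p=0.01$ |
|---|---|---|---|
| Posterior sampling | $2$ | $10$ | $100$ |
| Demonstration queries ($\gamma=0$) | $2$ | $10$ | $100$ |
| Mixed queries ($\gamma=0.1$) | $3.2$ | $330$ | $1.4\times10^9$ |
| Blind queries ($\gamma=1$) | $1024$ | $10^{10}$ | $10^{20}$ |

A small uniform component is nearly harmless when the hypothesis is likely. It dominates once $p$ falls well below $\gamma$.

## 7 Conclusions

Decision pretraining does not need memory within an episode in order to explore at the minimax rate. Task-independent queries give regret exponent exactly $1-1/H$ for $H\ge2$. Queries drawn from demonstrations give the optimal leading term $\tilde O(\sqrt{H^3SAK})$ for every prior, with the same loss and the same inputs.

Our guarantees are Bayesian, assume that test tasks follow the pretraining prior, and give the predictor the time step. We have not determined whether the additive term $H^3S^2A$ is necessary.

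## A Additional Lemmas and Proofs

### A.1 Hellinger Subadditivity

The following inequality is known [6, 8]. We include a proof with an unoptimized constant.

**Lemma A.1.** *Let $\mathbb P,\mathbb Q$ be laws of a finite sequence over a finite set, generated by conditional laws $\mathbb P_i,\mathbb Q_i$. Let $u_i=\mathrm{he}^2(\mathbb P_i,\mathbb Q_i)$, a function of the prefix $y_{<i}$. Then $\mathrm{he}^2(\mathbb P,\mathbb Q)\le14\,\mathbb E_{\mathbb P}\sum_iu_i$.*

*Proof.* Let $\mathbb G$ have conditional laws $\sqrt{\mathbb P_i\mathbb Q_i}/(1-u_i)$, chosen arbitrarily when $u_i=1$. Then
$$\kappa:=\mathrm{he}^2(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb G}\Big[1-\prod_i(1-u_i)\Big].$$
Let $v_i=u_i\mathbf 1\{\sum_{j<i}u_j\le1\}$ and $T=\sum_iv_i\le2$. Either $v=u$, or $T>1$ and $\prod_i(1-v_i)\le1/e$. In both cases,
$$1-\prod_i(1-u_i)\le1.6\Big(1-\prod_i(1-v_i)\Big)=1.6\sum_iv_i\prod_{j<i}(1-u_j).$$
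Taking expectations and applying Cauchy–Schwarz,
$$\kappa\le1.6\sum_i\sum_{y_{<i}}\sqrt{\mathbb P(y_{<i})\mathbb Q(y_{<i})}\,v_i\le1.6\sqrt{\mathbb E_{\mathbb P}T\;\mathbb E_{\mathbb Q}T}.$$
Since $T\le2$, the triangle inequality gives $\sqrt{\mathbb E_{\mathbb Q}T}\le\sqrt{\mathbb E_{\mathbb P}T}+2\sqrt\kappa$. Solving the resulting quadratic inequality gives $\kappa\le14\,\mathbb E_{\mathbb P}T$. ∎

### A.2 Proof of Lemma 3.1

Fix $\theta$ and let $\ell=L/2$. The outcomes at successive visits to a cell can be generated in advance as an independent sequence. Consider its first $n\le K$ entries.

For each next state, with true probability $p$ and empirical frequency $\hat p$, the Chernoff bound and $\mathrm{KL}\ge2\,\mathrm{he}^2$ give $(\sqrt{\hat p}-\sqrt p)^2\le\ell/n$, except with probability $2e^{-\ell}$.

The variable $r+V_\theta(t+1,s')$ lies in $[0,H]$, has mean $Q_\theta$, and has standard deviation at most $\varsigma_\theta$. Bernstein's inequality bounds its empirical error by $\varsigma_\theta\sqrt{2\ell/n}+H\ell/n$, except with probability $2e^{-\ell}$.

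These bounds imply (4) when $w<1$, and (4) is trivial when $w=1$. By a union bound, the true task is implausible with probability at most $2(S+1)HSAK\,e^{-\ell}\le1/K$. Conditioning on $D_k$ shows that this probability equals $\mathbb E\delta_k$.

Each cell is visited at most once per episode. Its visits therefore contribute at most $1+SL(1+\log K)\le2SL^2$ to the sum of $w_k$ along the learner's trajectories. Summing over the $HSA$ cells and taking expectations proves the second claim. ∎

### A.3 Proof of Theorem 5.6

Fix a context with belief $b$, and write $\pi=\pi_b$ and $q=q_b$. Let $\mathbb P_\theta$ be the law of an episode of $\pi$ in task $\theta$, including rewards. Let $I_k=\mathbb E_b\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb E_b\mathbb P_{\theta'})$ be the information gained in that episode.

Fix $\theta$, and couple runs of $\pi$ in $\theta$ and in the pooled task. Until they first disagree, use identical actions and maximally coupled outcomes. Let $c(x)$ be the probability of reaching $x$ before any disagreement, so that $c\le\min\{q,d^\pi_\theta\}$. Write $v_{\theta'}(x)=\mathrm{TV}(M_{\theta'}(x),M_\theta(x))$. By Theorem 5.1 and convexity,
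$$\mathbb E_bJ^*_{\theta'}-J_\theta(\pi)\le H\,\mathbb E_{\theta'}\sum_{x:\,c(x)>0}\frac{c(x)d^*_{\theta'}(x)}{q(x)}\,v_{\theta'}(x). \tag{10}$$

Now restrict all sums to the cells of one step. Define
$$\Lambda=\sum_yc(y)\phi(y)\phi(y)^\top,\qquad \lambda(x)^2=\phi(x)^\top\Lambda^+\phi(x),\qquad e_{\theta'}^2=\sum_yc(y)v_{\theta'}(y)^2,$$
where $\Lambda^+$ is the pseudoinverse. If $c(x)>0$, then $\phi(x)=\sum_yc(y)(\phi(y)^\top\Lambda^+\phi(x))\phi(y)$. Since $v_{\theta'}(x)$ is a seminorm of $\phi(x)$, the triangle inequality and Cauchy–Schwarz give $v_{\theta'}(x)\le\lambda(x)e_{\theta'}$.

Moreover, $\sum_xc\lambda^2\le m$ and $\sum_xc\,d^*_{\theta'}/q\le1$. By Cauchy–Schwarz, this step contributes at most $\sqrt{m\,\mathbb E_{\theta'}e_{\theta'}^2}$ to the expectation on the right of (10).

Next,
$$e_{\theta'}^2\le2\sum_yd^\pi_\theta(y)\,\mathrm{he}^2(M_\theta(y),M_{\theta'}(y))\le8\,\mathrm{he}^2(\mathbb P_\theta,\mathbb P_{\theta'}).$$
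For the second inequality, the sum is the squared distance between the joint laws $d^\pi_\theta\otimes M_\theta$ and $d^\pi_\theta\otimes M_{\theta'}$. Each of these is within distance $\mathrm{he}(\mathbb P_\theta,\mathbb P_{\theta'})$ of $d^\pi_{\theta'}\otimes M_{\theta'}$.

For independent $\theta,\theta'\sim b$, the triangle inequality through the mixture law gives $\mathbb E\,\mathrm{he}^2(\mathbb P_\theta,\mathbb P_{\theta'})\le2I_k$. Averaging (10) over $\theta$ therefore yields $\mathbb E_b\Delta_\theta(\pi)\le4H^2\sqrt{mI_k}$. The theorem follows from Cauchy–Schwarz and the chain rule $\sum_k\mathbb EI_k=I(\theta;D_{K+1})$. ∎
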